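# Near-Optimal Quantum Sparse Recovery by Stagewise Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a pure state that is a superposition of $K$ out of $m$ incoherent atoms, given preparation oracles for the state and for the dictionary. Under a fixed incoherence margin, the algorithm of Bellante, Vanerio and Zanero finds an $\epsilon$-accurate part of the support with $\widetilde O(K^{3/2}\sqrt m/\epsilon)$ state queries and $\widetilde O(K^2\sqrt m/\epsilon)$ dictionary queries. With the same hypothesis and the same guarantee, we give a polynomial-time algorithm that uses $\widetilde O(K/\epsilon)$ state queries and $\widetilde O(K\sqrt m+K^{3/2}/\epsilon)$ dictionary queries. We prove that all three terms are necessary, the term $K\sqrt m$ when $m\ge K^8$. The main tool is a measurement that lists all atoms strongly correlated with the residual from a single batch of $\widetilde O(K)$ copies.

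## I. Introduction

Learning an arbitrary pure state in dimension $N$ to error $\epsilon$ takes $\widetilde\Theta(N/\epsilon)$ calls to its preparation unitary. If the state is $K$-sparse in the computational basis, $\widetilde O(K/\epsilon)$ calls suffice [2]. Many useful sparse descriptions, however, use dictionaries that are overcomplete and not orthogonal.

Bellante, Vanerio and Zanero [1] opened the study of this setting with Quantum Orthogonal Matching Pursuit (QOMP). QOMP finds one atom per iteration and calls the state oracle inside a search over all $m$ atoms. Its cost therefore contains the product of $\sqrt m$ and $1/\epsilon$, for both oracles. They note the gap to the orthogonal case and leave optimal algorithms open.

> *Must a non-orthogonal dictionary cost more state queries than a basis, and how often must the dictionary itself be queried?*

*This work.* We show that (i) the state cost of the orthogonal case is achievable for every dictionary covered by [1] with a constant margin (Theorem 9); (ii) the same algorithm separates $\sqrt m$ from $1/\epsilon$ in the dictionary cost and lowers the power of $K$; (iii) for every margin, both bounds of [1] improve by a factor of at least $\sqrt K$; (iv) for constant margin the new bounds are optimal up to logarithms, in the ranges given in Theorem 2; and (v) the coefficients can be learned within the same budget (Corollary 11).

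*Outline.* Section III states the problem and the results. Section IV gives the lower bounds, and Section V collects standard tools. Section VI presents the algorithm and its iteration cost. Section VII proves its recovery guarantees, and Section VIII assembles the main theorem. The two longest proofs are in the appendices.

## II. Notation

The dictionary $D\in\mathbb C^{N\times m}$ has unit columns $d_1,\dots,d_m$ and mutual incoherence $\mu=\max_{i\ne j}|\langle d_i,d_j\rangle|$. For $\Lambda\subseteq[m]$, $D_\Lambda$ is the submatrix of those columns and $P_\Lambda$ is the projector onto their span. We write $P_j=|d_j\rangle\langle d_j|$. Unmarked norms are Euclidean or operator norms.

The notation $\widetilde O$ hides factors polylogarithmic in $m$ and in the inverse precision parameters. *With high probability* means with failure probability at most any prescribed inverse polynomial in these quantities.

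## III. Sparse recovery

### A. Quantum sparse recovery

The inputs are black boxes $U_s|0\rangle=|s\rangle$ and $U_D|j\rangle|0\rangle=|j\rangle|d_j\rangle$. Inverse and controlled calls count as queries. No QRAM is used.

**Definition 1 (Support recovery).** Let $K\le m$ and $\epsilon,\eta\in(0,1)$ be known. It is promised that $s=\sum_{j\in S}x_jd_j$ for an unknown set $S$ with $|S|\le K$, and that
$$K<\frac{1-\eta}{2-\eta}\Big(1+\frac1\mu\Big).\tag{1}$$
An output $\Lambda$ is *valid* if $\Lambda\subseteq S$ and $\|s-P_\Lambda s\|\le\epsilon$.

These are the hypothesis and conclusion of the main theorem of [1] (Theorem 40 there). Rearranging (1) gives
$$\frac{K\mu}{1-(K-1)\mu}<1-\eta,\qquad K\mu<1,\qquad (K-1)\mu<\frac12 .\tag{2}$$
By Gershgorin's theorem, the Gram matrix of any $K$ or fewer atoms has spectrum in $[1/2,3/2]$.

### B. Earlier work

Classically, Tropp [3] showed that incoherence keeps greedy selection inside the true support, and we reuse his argument. Selecting many atoms per iteration is the idea behind stagewise and regularized OMP [4, 5].

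On the quantum side, [1] is the closest work, and we know of no later improvement of its bounds. States sparse in a basis are treated in [2] and, from copies, by Sen [6]. Arunachalam and Dutt [7] learn superpositions over general classes by boosting a weak learner. They need no incoherence, but their output need not lie in the true support. Gao, Ji and Wang [8] find $K$ extreme expectation values among $m$ to accuracy $\Delta$ with $\widetilde O(\sqrt{Km}/\Delta)$ queries, and this many go to the state oracle as well.

Testing many measurements on few copies goes back to the quantum OR lemma [9], its fast version [10], and gentle search [11]. Applied directly, these spend about $K$ fresh copies of the residual on each atom, hence about $K^2$ in total. Our measurement extracts up to $K$ atoms from one batch.

### C. Summary of the results

For constant $\eta$, the costs compare as follows, up to logarithms.

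| | Queries to $U_s$ | Queries to $U_D$ |
|---|---|---|
| QOMP [1] | $K^{3/2}\sqrt m/\epsilon$ | $K^2\sqrt m/\epsilon$ |
| Theorem 9 | $K/\epsilon$ | $K\sqrt m+K^{3/2}/\epsilon$ |
| Lower bounds (Theorem 2) | $K/\epsilon$ | $K^{3/2}/\epsilon$, and $K\sqrt m$ if $m\ge K^8$ |

One algorithm attains both upper bounds, so the two resources need not be traded against each other. In the regime highlighted in [1], where $m=O(N)$ and $K=\widetilde O(1)$, the state cost falls from $\widetilde O(\sqrt N/\epsilon)$ to $\widetilde O(1/\epsilon)$.

## IV. Query lower bounds for quantum sparse recovery

The hard instances have $\mu\le1/(4K)$, so they satisfy (1) with $\eta=1/2$.

**Theorem 2 (Query lower bounds).** There are constants $K_0,C$ such that the following holds for $K\ge K_0$, $m\ge2K$, $N\ge CK^2\log m$ and $\epsilon\le1/48$. Suppose an algorithm gives a valid output with probability at least $2/3$ whenever $\mu\le1/(4K)$. Then in the worst case it makes

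1. $\Omega(K/\epsilon)$ queries to $U_s$;
2. $\Omega(K^{3/2}/\epsilon)$ queries to $U_D$;
3. $\Omega(K\sqrt m)$ queries to $U_D$, provided $m\ge K^8$.

Each bound holds however many queries go to the other oracle.

Part 1 is the analogue for supports of the tomography lower bound in [2]. Part 3 exceeds the cost $\sqrt{Km}$ of finding $K$ marked items.

All vectors in the constructions lie in $\mathcal V$, the space of real vectors orthogonal to $e_0=|0\rangle$. A unit vector $v\in\mathcal V$ is prepared by the self-inverse unitary $W(v)=I-(e_0-v)(e_0-v)^T$, and
$$\|W(v)-W(v')\|\le3\|v-v'\|.\tag{3}$$
Parts 1 and 2 follow from a perturbative form of the dimension count of Farhi et al. [12].

**Lemma 3 (Learning a weak perturbation).** For $z\in\{0,1\}^h$, let $O_z$ be a unitary whose entries are polynomials of degree at most $2$ in $z$. Suppose $\|O_z-O_*\|\le\theta$ for a fixed unitary $O_*$, and that each output is valid for at most $2^{h/4}$ strings $z$. For large $h$, success probability $2/3$ requires more than $h/(1000\theta)$ queries.

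*Proof.* Suppose $T\le h/(1000\theta)$ queries suffice, and defer all measurements. Expand the final state in $O_z-O_*$. The terms of order $k$ have total norm at most $(eT\theta/k)^k$, so the orders above $h/100$ contribute $o(1)$.

The remaining vector $\phi_z$ has norm at most $2$ and degree at most $h/50$ in $z$. All the $\phi_z$ therefore lie in one subspace, with projector $Q$, of dimension at most $\sum_{i\le h/50}\binom hi\le2^{h/4}$. Let $\Pi_z$ project onto the outputs valid for $z$. Then $\sum_z\Pi_z\le2^{h/4}I$, so
$$\mathbb E_z\|\Pi_z\phi_z\|^2\le4\cdot2^{-h}\sum_z\operatorname{tr}(Q\Pi_z)\le4\cdot2^{-h/2}.$$
The average success probability is $o(1)$, a contradiction. ∎

*Proof of Theorem 2.* Take orthonormal vectors $f_a,e_{b,0},e_{b,1}\in\mathcal V$ for $a,b\in[h]$, and put $u_z=h^{-1/2}\sum_be_{b,z_b}$. Both dictionaries below contain all $2h$ vectors $e_{b,i}$. We pad them to $m$ atoms with fixed vectors from the orthogonal complement whose overlaps are at most $1/(4K)$. Random vectors have this property, since $N\ge CK^2\log m$.

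1) Let $h=K-1$, include the atom $f_1$, and set $s=\sqrt{1-4\epsilon^2}f_1+2\epsilon u_z$. The dictionary does not depend on $z$. A valid output omits at most $h/4$ of the atoms $e_{b,z_b}$, so it is valid for at most $2^{h/4}$ strings. Since $\|s-f_1\|\le3\epsilon$, Lemma 3 applies with $\theta=9\epsilon$.

2) Let $h=\lfloor K/2\rfloor$ and $\kappa=4\epsilon/\sqrt h$. Include the atoms $d_a=(f_a-\kappa u_z)/\sqrt{1+\kappa^2}$ for $a\in[h]$. The state
$$s=\frac1{\sqrt h}\sum_af_a=\sqrt{\frac{1+\kappa^2}{h}}\sum_ad_a+4\epsilon u_z$$
is $2h$-sparse and does not depend on $z$. The new overlaps are at most $4\epsilon/h\le1/(4K)$, so the Gram matrix of the support is at least $\frac34I$. Omitting $q$ of the atoms $e_{b,z_b}$ thus leaves squared error at least $12\epsilon^2q/h$, and a valid output has $q\le h/12$. Since $\|d_a-f_a\|\le\kappa$, Lemma 3 applies with $\theta=3\kappa$.

3) This is proved in Appendix B. ∎

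## V. Quantum algorithms background

A *block-encoding* of a matrix is a unitary that has the matrix as a designated block. We use the following published results.

- **(P1) Singular value transformation [13].** Let $p$ be a real even polynomial of degree $d$, bounded by $1$ on $[-1,1]$. Then $O(d)$ calls to a block-encoding of $A$ give one of $p(\sqrt{A^\dagger A})$.
- **(P2) Hamiltonian simulation [13, 14].** Given a block-encoding of $H/\alpha$ with $H$ Hermitian, $e^{-itH}$ can be implemented to error $\zeta$ with $O(\alpha|t|+\log(1/\zeta))$ calls.
- **(P3) Amplification, inversion and projection [13].** Suppose the nonzero singular values of $A$ lie in $[\sqrt{1/2},\sqrt{3/2}]$. Given a block-encoding of $A/\alpha$, each of $A^\dagger/2$, $A^+/4$ and $(I-AA^+)/2$ can be block-encoded to error $\zeta$ with $O(\alpha\operatorname{polylog}(\alpha/\zeta))$ calls.
- **(P4) Amplitude estimation and amplification [13, 15].** The norm of a flagged component of a prepared state can be estimated to error $\Delta$ with $\widetilde O(1/\Delta)$ calls. If that norm is at least $\beta$, a unitary circuit prepares the normalized component to error $\zeta$ with $O(\beta^{-1}\log(1/\zeta))$ calls.
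- **(P5) Tomography [2].** A pure state of dimension $K$ can be learned to error $\epsilon$, up to a global phase, with $\widetilde O(K/\epsilon)$ calls to its preparation unitary.

Each uses polynomially many further gates and classical operations. For a known set $\Lambda$ with $|\Lambda|\le K$, the matrix $D_\Lambda/\sqrt{|\Lambda|}$ has a block-encoding with $O(1)$ dictionary queries [1, 13]. Hence (P3) applies to $D_\Lambda$ at a cost of $\widetilde O(\sqrt K)$ queries.

Implementation errors and failure probabilities enter these costs only logarithmically. Our algorithm makes polynomially many calls, so we take them inverse-polynomially small and omit them from the analysis.

## VI. The stagewise pursuit algorithm

### A. The algorithm

For a unit vector $r$, put $c_j=|\langle d_j,r\rangle|$. Let $c_{(i)}$ be the $i$-th largest of these numbers, with $c_{(m+1)}=0$. Define
$$\theta_0=\frac1{4\sqrt K},\qquad\theta_*=\max\{\theta_0,c_{(K+1)}\},\qquad v_j=\max\{c_j,\theta_*\}.$$
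We call $v$ the *profile* of $r$. It is constant outside at most $K$ coordinates.

As in QOMP, each iteration rebuilds the residual from $s$ and the current support, so errors do not carry over.

**1. Initialization.** Set $\Lambda=\emptyset$ and $\Delta=\eta\theta_0/4$.

**2. Exit condition.** Estimate $\rho=\|s-P_\Lambda s\|$ to error $\epsilon/4$. If the estimate is at most $3\epsilon/4$, output $\Lambda$.

**3. Profile estimation.** Compute $\hat v$ with $\|\hat v-v\|_\infty\le\Delta$, where $v$ is the profile of $r=(s-P_\Lambda s)/\rho$.

**4. Atom selection.** Let $\hat\sigma$ be $1/K$ times the sum of the $K-|\Lambda|$ largest entries of $\hat v$. Add the set
$$A=\big\{j:\ \hat v_j>\max\{(1-\eta)\hat\sigma,\theta_0\}+2\Delta\big\}$$
to $\Lambda$, and return to step 2.

The rest of this section implements step 3.

### B. Listing many atoms from one batch of copies

Fix thresholds $\theta_0\le a<b$ with gap $\delta=b-a\le1$. Call $j$ *light* if $c_j\le a$ and *heavy* if $c_j\ge b$. For a parameter $L\ge32$ and a large absolute constant $C_0$, set
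$$n=\lceil C_0L^2/\delta^2\rceil,\quad B=nb^2,\quad g=n(b^2-a^2),\quad w=g/L,\quad\tau=B-g/2.$$
On $n$ copies of $r$, define the counting operators and their smoothed thresholds
$$\mathcal N_j=\sum_{i=1}^nP_j^{(i)},\qquad F_j=f(\mathcal N_j),\qquad f(x)=\Phi\Big(\frac{x-\tau}w\Big),$$
where $\Phi$ is the standard normal distribution function. Give each atom a pointer qubit with Pauli operator $X_j$. For $J\subseteq[m]$, let
$$H_J=\sum_{j\in J}F_j\otimes X_j,\qquad\psi_0=|r\rangle^{\otimes n}|0^m\rangle.$$

If the $F_j$ commuted, evolving for time $\pi/2$ would flip the heavy pointers and leave the light ones alone. They do not commute, and atoms between the thresholds can disturb the batch substantially. The next lemma shows that the disturbance leaves every light or heavy answer intact. It is proved in Appendix A.

**Lemma 4 (Stability of the thresholds).** Assume (2), let $|J|\le K$, and put $\psi(t)=e^{-itH_J}\psi_0$. For all $t\in[0,2]$ and $l\in[m]$,
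$$\|F_l\psi(t)\|\le2e^{-L}\ \text{ if $l$ is light},\qquad\|(I-F_l)\psi(t)\|\le2e^{-L}\ \text{ if $l$ is heavy}.$$

From now on $L$ is a sufficiently large logarithm of the parameters. Let $\Pi_{\le q}$ project onto pointer strings of weight at most $q$, and write $H_{J,q}=\Pi_{\le q}H_J\Pi_{\le q}$. The weight cutoff is what makes simulation cheap.

**Lemma 5 (Simulation cost).** For a known set $J$, $q\ge1$ and $t\le2$, the unitary $e^{-itH_{J,q}}$ can be implemented with $\widetilde O(\sqrt{qm}/\delta)$ dictionary queries.

*Proof.* *The operators $F_j$.* Choose $i\in[n]$ in uniform superposition, apply $U_D^\dagger$ to the index $j$ and copy $i$, and flag whether that copy is $|0\rangle$. This block-encodes a matrix $A_j$ with $A_j^\dagger A_j=\mathcal N_j/n$, coherently in $j$. By (P1), it suffices to approximate $f(nx^2)$ on $[-1,1]$.

Let $x$ be complex with $|\operatorname{Im}x|\le\delta/(4L)$. Put $y=|\operatorname{Re}x|/b$ and $z=(nx^2-\tau)/w$. Since $g\ge n\delta b$, we have $|\operatorname{Im}z|\le y/2$. If $y\ge2$, then also $\operatorname{Re}z\ge(B/w)(y^2-2)\ge y$. For both $y\le2$ and $y\ge2$, integrating $\Phi'$ vertically gives
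$$|\Phi(z)|\le1+\frac{|\operatorname{Im}z|}{\sqrt{2\pi}}\,e^{((\operatorname{Im}z)^2-(\operatorname{Re}z)^2)/2}\le2.$$
So $f(nx^2)$ is even, analytic and bounded by $2$ on this strip. By Bernstein's theorem [16, Theorem 8.2], its Chebyshev truncation of degree $O((L/\delta)\log(L/(\delta\zeta)))$ has error at most $\zeta$. Divide by $1+\zeta$ and apply (P1). This block-encodes $F_j$, controlled on $j$, with $\widetilde O(1/\delta)$ queries.

*The Hamiltonian.* Identify pointer strings with sets. Then $H_{J,q}=R+R^\dagger$, where
$$R=\sum_{|Y|<q}\ \sum_{j\in J\setminus Y}F_j\otimes|Y\cup\{j\}\rangle\langle Y|.$$
Prepare $j\in[m]$ uniformly, and flag failure unless $j\in J\setminus Y$ and $|Y|<q$. Apply $F_j$ and flip pointer $j$, obtaining a set $Y'$. Controlled on $Y'$, undo the preparation of a unit vector whose flagged part is $q^{-1/2}\sum_{j\in Y'}|j\rangle$. This block-encodes $R/\sqrt{qm}$, and hence $H_{J,q}/(2\sqrt{qm})$. Now apply (P2). ∎

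**Lemma 6 (Listing and testing).** Each of the following procedures uses $\widetilde O(\delta^{-2})$ copies of $r$ and $\widetilde O(\sqrt{Km}/\delta)$ dictionary queries.

1. $\mathrm{List}(a,b)$ always returns at most $K$ indices. If at most $K$ atoms have $c_j>a$, then with high probability it returns every heavy atom.
2. $\mathrm{Test}(J,a,b)$, with high probability, answers *no* if every $j\in J$ is light and *yes* if some $j\in J$ is heavy.

*Proof.* 1) Evolve $\psi_0$ under $H_{[m],K}$ for time $\pi/2$ and measure the pointers. At most $K$ of them are set.

For the analysis, let $J=\{j:c_j>a\}$ and $\psi(t)=e^{-itH_J}\psi_0$. Only pointers in $J$ are set in $\psi(t)$, so Lemma 4 gives
$$\|(H_{[m],K}-H_J)\psi(t)\|\le\sum_{l\notin J}\|F_l\psi(t)\|\le2me^{-L}.$$
By Duhamel's formula, the actual final state is within $\pi me^{-L}$ of $\psi(\pi/2)$.

For a heavy $l$, put $H'=H_{J\setminus\{l\}}+X_l$. Lemma 4 gives $\|(H'-H_J)\psi(t)\|\le2e^{-L}$, so $\psi(\pi/2)$ is within $\pi e^{-L}$ of $e^{-i\pi H'/2}\psi_0$. In that state pointer $l$ is set with certainty. A union bound over $l$ completes the proof.

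2) This is the quantum OR argument of [9, 10]. Evolve under $H_{J,1}$ for a uniformly random time $t\in[0,2]$, and check whether a pointer is set. With $G=\sum_{j\in J}F_j^2$, this happens with probability $\mathbb E_t\langle\psi_0|\sin^2(t\sqrt G)|\psi_0\rangle$.

If all of $J$ is light, Lemma 4 at time $0$ bounds this probability by $16me^{-2L}$. Suppose instead that $l\in J$ is heavy, and let $Q$ be the spectral projector of $G$ onto $[0,1/4)$. From $F_l^2\le G$ we get $\|QF_l\|\le1/2$, hence $\|Q\psi_0\|\le1/2+2e^{-L}$. For $x\ge1/2$,
$$\mathbb E_t\sin^2(tx)=\frac12-\frac{\sin4x}{8x}\ge\frac14.$$
The probability is therefore at least $1/8$. Repeat logarithmically many times on fresh batches, and answer *yes* if a pointer is ever set. ∎

### C. Iteration cost

**Theorem 7 (Profile estimation).** Assume (2) and let $\Delta\le1$. With high probability, the profile of a unit vector $r$ can be estimated to $\ell_\infty$ error $\Delta$ using either

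- (a) $\widetilde O(\Delta^{-2})$ copies of $r$ and $\widetilde O(\sqrt{Km}/\Delta+\sqrt K/\Delta^2)$ dictionary queries, or
- (b) $\widetilde O(\sqrt{Km}/\Delta)$ calls to $U_D$ and to a unitary preparing $r$.

*Proof.* (a) Let $a_i=\theta_0+i\Delta/2$. *Trial $i$* computes $Y=\mathrm{List}(a_i,a_{i+1})$, and *passes* if $\mathrm{Test}([m]\setminus Y,a_{i+1},a_{i+2})$ answers *no*. By Lemma 6, with high probability:

- if $a_i\ge c_{(K+1)}$, the trial passes;
- if the trial passes, then $c_j<a_{i+2}$ for all $j\notin Y$, and so $c_{(K+1)}<a_{i+2}$.

A trial with $a_i\ge1$ passes. Binary search thus finds, in logarithmically many trials, an index $i$ that passed and such that either $i=0$ or trial $i-1$ failed. Then $a_{i-1}<\theta_*<a_{i+2}$. Hence $a_i$ is within $\Delta$ of $\theta_*$, and within $\Delta$ of $v_j$ for every $j\notin Y$. Set $\hat v_j=a_i$ for these $j$.

For the atoms in $Y$, apply the block-encoding of $D_Y^\dagger/2$ to a copy of $r$ and measure. This costs $\widetilde O(\sqrt K)$ queries and yields $j\in Y$ with probability $c_j^2/4$. By the Chernoff bound, $\widetilde O(\Delta^{-2})$ repetitions estimate the square roots of all these probabilities to error $\Delta/2$. With the resulting estimates $\hat c_j$, set $\hat v_j=\max\{\hat c_j,a_i\}$.

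(b) Replace $\mathcal N_j$ by the scalar $nc_j^2$. Preparing $r$ and unpreparing $d_j$ block-encodes the number $\langle d_j,r\rangle$, which takes the place of $A_j$ in Lemma 5. The bounds of Lemma 4 now follow directly from the definition of $f$, so Lemma 6 and the binary search apply unchanged. The $c_j$ with $j\in Y$ are estimated by (P4), using $\widetilde O(K/\Delta)$ calls. ∎

Part (b) has the same cost as approximate $K$-maximum finding [8]. We need it only for very small $\eta$.

## VII. Exact sparse recovery with stagewise pursuit

**Theorem 8 (Correct selection and number of iterations).** Under the promise of Definition 1, suppose that all estimates in steps 2 and 3 meet their error bounds. Then the algorithm only selects atoms of $S$, and it stops with a valid output after $O(\log(2K/\epsilon))$ iterations.

*Proof.* Consider an iteration that passes step 2, with $\Lambda\subseteq S$ and $|\Lambda|=k$. Then $\rho\ge\epsilon/2$. The vector $r$ lies in the span of $D_S$, so
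$$\sum_{j\in S}c_j^2\ge\frac12,\qquad\max_jc_j\ge\frac1{\sqrt{2K}}>2\theta_0.\tag{4}$$
Define $\sigma$ from $v$ as $\hat\sigma$ is defined from $\hat v$, and put $t_0=\max\{(1-\eta)\sigma,\theta_0\}$. Since $|\hat\sigma-\sigma|\le\Delta$,
$$j\in A\Rightarrow v_j>t_0,\qquad j\notin A\Rightarrow v_j\le t_0+4\Delta\le\max\{(1-\eta^2)\sigma,2\theta_0\}.\tag{5}$$

*Only correct atoms are selected.* We follow Tropp [3]. Let $G_S=D_S^\dagger D_S$. For $l\notin S$, we have $\langle d_l,r\rangle=\langle G_S^{-1}D_S^\dagger d_l,D_S^\dagger r\rangle$. The Neumann series and (2) give
$$\|G_S^{-1}D_S^\dagger d_l\|_\infty\le\frac{\mu}{1-(K-1)\mu}\le\frac{1-\eta}K.$$
Since $c_j=0$ on $\Lambda$, it follows that
$$c_l\le\frac{1-\eta}K\sum_{j\in S\setminus\Lambda}c_j\le(1-\eta)\sigma.$$
As $|S|\le K$, this also gives $\theta_*\le t_0$. Thus $v_j\le t_0$ outside $S\setminus\Lambda$, and $A\subseteq S\setminus\Lambda$. Moreover $\sigma\le\max_jc_j$, so (4) and (5) show that $A\ne\emptyset$.

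*A residual that does not halve becomes flat.* Call an iteration *flat* if $\max_jc_j\le9/\sqrt K$. Write $\rho r=D_Sz$. Then $z_j=x_j$ on $S\setminus\Lambda$, and $\|z\|_1\le\sqrt{2K}\rho$. Setting $x_j=0$ outside $S$, we obtain
$$\big|c_j-|x_j|/\rho\big|\le\mu\|z\|_1/\rho\le\sqrt{2/K}\qquad(j\notin\Lambda).\tag{6}$$
Any $K$ of the $c_j$ have squares summing to at most $3/2$, so $\sigma\le\theta_0+\sqrt{3/(2K)}\le2/\sqrt K$. By (5) and (6), every $j\notin\Lambda\cup A$ has $|x_j|\le(2+\sqrt2)\rho/\sqrt K$. If the next residual has norm at least $\rho/2$, then (6) bounds all its correlations by $(4+3\sqrt2)/\sqrt K$, and the next iteration is flat. The residual norm never increases, so only $O(\log(2/\epsilon))$ iterations are not flat.

*A flat iteration enlarges the support by a constant factor.* If $\sigma\le2\theta_0$, then (4) and (5) give $1/2\le81|A|/K+1/4$, so $|A|\ge K/324$. If $\sigma>2\theta_0$, then $v_j\le\sigma$ outside $A$, and
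$$K\sigma\le9|A|/\sqrt K+(K-k)\sigma.$$
This gives $|A|\ge k\sigma\sqrt K/9\ge k/18$. In both cases $|A|\ge\max\{1,k/324\}$, so there are $O(\log2K)$ flat iterations.

When the algorithm stops, $\rho\le\epsilon$ by step 2. ∎

## VIII. Learning sparse quantum states

### A. Recovering the support

**Theorem 9 (Sparse recovery with stagewise pursuit).** Under the promise of Definition 1, put $\chi=\min\{1/\eta,\sqrt m\}$. The algorithm of Section VI satisfies the following.

1. It uses $\widetilde O\big(\frac{\chi K}{\eta\epsilon}\big)$ queries to $U_s$.
2. It uses $\widetilde O\big(\frac{K\sqrt m}\eta+\frac{\chi K^{3/2}}{\eta\epsilon}\big)$ queries to $U_D$.
3. It uses $\operatorname{poly}(m,\log N,1/\eta,1/\epsilon)$ other gates and classical operations.
4. With high probability, it outputs $\Lambda\subseteq S$ with $\|s-P_\Lambda s\|\le\epsilon$.

For constant $\eta$, the query counts are $\widetilde O(K/\epsilon)$ and $\widetilde O(K\sqrt m+K^{3/2}/\epsilon)$.

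*Proof.* Abort if $|\Lambda|$ exceeds $K$ or if the iteration bound of Theorem 8 is exceeded. Part 4 follows from that theorem and a union bound. Since there are logarithmically many iterations, it remains to bound the cost of one.

By (P3), the vector $(s-P_\Lambda s)/2$ is a flagged component of a state prepared with one query to $U_s$ and $\widetilde O(\sqrt K)$ queries to $U_D$. By (P4), step 2 costs $\widetilde O(1/\epsilon)$ state queries and $\widetilde O(\sqrt K/\epsilon)$ dictionary queries. If the algorithm continues, then $\rho\ge\epsilon/2$, and each preparation of $r$ has this same cost.

We have $\Delta=\eta/(16\sqrt K)$. If $1/\eta\le\sqrt m$, use Theorem 7(a). It needs $\widetilde O(K/\eta^2)$ preparations of $r$ and $\widetilde O(K\sqrt m/\eta+K^{3/2}/\eta^2)$ further dictionary queries. Otherwise use Theorem 7(b), which needs $\widetilde O(K\sqrt m/\eta)$ of each. This proves parts 1 and 2.

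All remaining operations are polynomial-size circuits on the copies, the $m$ pointers and the ancillas, or polynomial-time classical computations. This proves part 3. ∎

For general $\eta$, the bounds of [1] are $\widetilde O(K^{3/2}\sqrt m/(\gamma\eta\epsilon))$ and $\widetilde O(K^2\sqrt m/(\gamma\eta\epsilon))$, with a conditioning parameter $\gamma\le1$. Since $\chi\le\sqrt m$, Theorem 9 saves at least a factor $\sqrt K$ in both, for every $\eta$.

**Corollary 10 (Exact support, and recovery from copies).**

1. If no set of fewer than $|S|$ atoms spans a vector within $\epsilon$ of $s$, the algorithm outputs $S$ with high probability.
2. For constant $\eta$, the oracle $U_s$ can be replaced by $\widetilde O(K/\epsilon^2)$ copies of $|s\rangle$. The dictionary cost is then $\widetilde O(K\sqrt m+K^{3/2}/\epsilon^2)$.

*Proof.* In the first case, $S$ is the only valid output. For the second, Theorem 7(a) needs only copies of $r$. Measuring the flag on $\widetilde O(1/\epsilon^2)$ copies of $s$ estimates $\rho$ to error $\epsilon/4$. When $\rho\ge\epsilon/2$, the same number of attempts yields a copy of $r$. ∎

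### B. Recovering the coefficients

**Corollary 11 (Sparse tomography).** Within the bounds of Theorem 9, one can with high probability output a classical vector $y$, supported in $S$, such that $Dy/\|Dy\|$ is within $\epsilon$ of $s$ up to a global phase.

*Proof.* Run Theorem 9 with accuracy $\epsilon/4$. The normalization of $P_\Lambda s$ is then within $\epsilon/2$ of $s$, and $\|D_\Lambda^+s\|\ge1/2$. By (P3) and (P4), the unit vector $u\propto D_\Lambda^+s$ can be prepared in a register of dimension $|\Lambda|$ with $\widetilde O(1)$ state queries and $\widetilde O(\sqrt K)$ dictionary queries.

Use (P5) to find $y$ within $\epsilon/8$ of $u$, up to phase. This costs $\widetilde O(K/\epsilon)$ state queries and $\widetilde O(K^{3/2}/\epsilon)$ dictionary queries. The condition number of $D_\Lambda$ is at most $\sqrt3$, so the normalizations of $D_\Lambda y$ and $D_\Lambda u$ differ by at most $2\sqrt3\,\epsilon/8<\epsilon/2$. ∎

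## IX. Conclusion

With a constant incoherence margin, an overcomplete dictionary costs no more state queries than an orthonormal basis, up to logarithms. The dictionary cost splits into a search term $K\sqrt m$ and a precision term $K^{3/2}/\epsilon$. In the range of Theorem 2, their sum is optimal when $m\ge K^8$, and also when $m\le K/\epsilon^2$, where the precision term dominates.

We have not shown that the search term is necessary between these two regimes, and we do not claim that the dependence on $\eta$ is optimal. It is also open whether Lemma 4 extends from incoherent dictionaries to those with a restricted isometry property.

## Appendix A: Stability of the thresholds

We prove Lemma 4 by conjugating the evolution with an exponential weight, in the manner of Combes and Thomas [17]. The exponent of the weight varies in time, which absorbs the part of the disturbance that grows with $\mathcal N_l$.

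The constants in $O(\cdot)$ below do not depend on $C_0$. Put $\omega=g/(C_0B)$. From $n\delta b\le g\le B$ and $\mu<1/K\le16b^2$, we get
$$B/w^2\le1/C_0,\qquad1/w\le\omega\le1/C_0,\qquad\mu n\le16B.\tag{7}$$

### 1. The effect of one atom on another

Fix $l$ and a real $\lambda$ with $|\lambda|\le16/w$. For large $C_0$, (7) gives $|\lambda|\le1/2$ and $2\mu|\lambda|n\le w$. Define
$$E_j=e^{\lambda\mathcal N_l}F_je^{-\lambda\mathcal N_l}-F_j,$$
so that $E_l=0$. For $j\ne l$, let $Q_{jl}$ project onto the span of $d_j$ and $d_l$, and put $\mathcal N_{jl}=\sum_iQ_{jl}^{(i)}$. This operator commutes with $\mathcal N_j$ and $\mathcal N_l$.

On one copy, for real $\theta$,
$$e^{\lambda P_l}e^{i\theta P_j}e^{-\lambda P_l}-e^{i\theta P_j}=(e^\lambda-1)(e^{i\theta}-1)[P_l,P_j]e^{-\lambda P_l}.$$
The right side has norm at most $2\mu|\lambda\theta|$ and vanishes on the kernel of $Q_{jl}$. Split the eigenspace $\mathcal N_{jl}=\nu$ according to which $\nu$ copies lie in the range of $Q_{jl}$. Taking tensor products on each part gives, on that eigenspace,
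$$\big\|e^{\lambda\mathcal N_l}e^{i\theta\mathcal N_j}e^{-\lambda\mathcal N_l}-e^{i\theta\mathcal N_j}\big\|\le e^{\alpha|\theta|}-1,\qquad\alpha=2\mu|\lambda|\nu\le w.$$
Now use the representation
$$f(x)=\frac12+\frac1\pi\int_0^\infty e^{-w^2\theta^2/2}\,\frac{\sin(\theta(x-\tau))}\theta\,d\theta .$$
On the same eigenspace it yields
$$\|E_j\|\le\frac\alpha\pi\int_0^\infty e^{-w^2\theta^2/2+\alpha\theta}d\theta\le\frac{2\alpha}w.$$
Summing over $\nu$, we obtain for every vector $\phi$
$$|\langle\phi|E_j\otimes X_j|\phi\rangle|\le\frac{4\mu|\lambda|}w\langle\phi|\mathcal N_{jl}|\phi\rangle.\tag{8}$$

If $K\ge2$, then $\mu<1/2$ and $Q_{jl}\le2(P_j+P_l)$. Also $\sum_{j\in J}P_j\le\frac32I$. Therefore
$$\sum_{j\in J\setminus\{l\}}\mathcal N_{jl}\le2K\mathcal N_l+3n.\tag{9}$$
For $K=1$, (9) holds because $\mathcal N_{jl}\le n$.

### 2. Exponential moments

Take $\lambda_0=8/w$ if $l$ is light and $\lambda_0=-8/w$ if $l$ is heavy. Let $\lambda(t)$ solve $\lambda'=-8|\lambda|/w$ with $\lambda(0)=\lambda_0$. On $[0,2]$ we have $\lambda(t)=\lambda_0(1+O(\omega))$, so $|\lambda(t)|\le16/w$.

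Put $\phi(t)=e^{\lambda(t)\mathcal N_l}\psi(t)$. It satisfies
$$\phi'=\lambda'\mathcal N_l\phi-i\Big(H_J+\sum_{j\in J}E_j\otimes X_j\Big)\phi.$$
The Hermitian operator $H_J$ does not change the norm. By (8), (9) and $K\mu<1$,
$$\frac12\frac d{dt}\|\phi\|^2\le\Big(\lambda'+\frac{8|\lambda|}w\Big)\langle\phi|\mathcal N_l|\phi\rangle+\frac{12\mu n|\lambda|}w\|\phi\|^2.$$
The first term vanishes, and the second is $O(1/C_0)\|\phi\|^2$ by (7). In the state $\psi_0$, the observable $\mathcal N_l$ is binomial with mean $nc_l^2$. Hence
$$\|\phi(t)\|^2\le\exp\big(nc_l^2(e^{2\lambda_0}-1)+O(1/C_0)\big).\tag{10}$$

### 3. Tail bounds

Note that $e^{2\lambda_0}-1=2\lambda_0(1+O(\omega))$, that $|\lambda_0|g=8L$, and that $|\lambda_0|B\omega=8L/C_0$.

If $l$ is light, then $nc_l^2\le B-g$. Markov's inequality and (10) give, in the state $\psi(t)$,
$$\Pr[\mathcal N_l\ge B-\tfrac34g]\le e^{-2\lambda(t)(B-3g/4)}\|\phi(t)\|^2\le e^{-4L+O(L/C_0)}\le e^{-2L}.$$
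If $l$ is heavy, then $nc_l^2\ge B$ and $\lambda_0<0$, so
$$\Pr[\mathcal N_l\le B-\tfrac14g]\le e^{2|\lambda(t)|(B-g/4)}\|\phi(t)\|^2\le e^{-4L+O(L/C_0)}\le e^{-2L}.$$
Finally, $\Phi(-L/4)\le e^{-L^2/32}\le e^{-L}$. Thus $f\le e^{-L}$ below $B-3g/4$, and $1-f\le e^{-L}$ above $B-g/4$. Since $0\le f\le1$, both bounds of Lemma 4 follow. ∎

## Appendix B: The search lower bound

We prove Theorem 2(3) by planting $K$ atoms in a random dictionary. Each planted atom is within $O(1/\sqrt K)$ of a uniformly random vector, which is the source of the factor $\sqrt K$ beyond ordinary search. The planted atoms are not independent, because they must sum to $\sqrt K s$. We handle this by expanding the algorithm's state according to the planted atoms on which it depends. The expansion plays the role of the progress measure in direct product theorems for search [18, 19].

Throughout, $K$ is large. Suppose that the algorithm makes $T\le c_1K\sqrt m$ dictionary queries, for a small constant $c_1$.

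### 1. The instance

Fix a unit vector $s\in\mathcal V$ and disjoint blocks $I_1,\dots,I_K\subseteq[m]$ of size $M=\lfloor m/K\rfloor$. Draw the following independently:

- uniform unit vectors $g_1,\dots,g_m\in\mathcal V$;
- a uniform position $j_b\in I_b$ for each $b\in[K]$;
- orthonormal vectors $y_1,\dots,y_K$ with $\sum_by_b=\sqrt Ks$, obtained from a fixed such family by a Haar-random orthogonal map of $\mathcal V$ that fixes $s$.

Set $d_{j_b}=y_b$, and $d_j=g_j$ at all other positions. Concentration on the sphere and $N\ge CK^2\log m$ give $\mu\le1/(4K)$ with probability $1-o(1)$. A valid output consists of at least $3K/4$ of the positions $j_b$. We show that the algorithm produces one with probability $o(1)$.

### 2. Expansion of the state

The oracle $U_s=W(s)$ is fixed, so we absorb it into the unitaries $V_t$ between dictionary queries. For $A\subseteq[K]$, let $O_A$ be the oracle in which only the atoms $y_b$ with $b\in A$ are planted. Let $\Pi_j$ project onto a query to index $j$. Then
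$$O_A=O_\emptyset+\sum_{b\in A}Z_b,\qquad Z_b=\Pi_{j_b}\otimes\big(W(y_b)-W(g_{j_b})\big).$$
Let $\Psi_t^A$ be the state after $t$ queries to $O_A$, and define
$$\psi_t^A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\Psi_t^B .$$
Then $\Psi_t^{[K]}=\sum_A\psi_t^A$ and $\|\psi_t^A\|\le2^{|A|}$. The vector $\psi_t^A$ depends only on $g$ and on $(j_b,y_b)_{b\in A}$. Direct substitution gives
$$\psi_{t+1}^A=V_{t+1}\Big(O_A\psi_t^A+\sum_{b\in A}Z_b\psi_t^{A\setminus b}\Big).\tag{11}$$
Put $h=\lfloor K/4\rfloor$ and $a_k(t)^2=\sum_{|A|=k}\mathbb E\|\psi_t^A\|^2$. Thus $a_0=1$, and we set $a_{-1}=0$.

### 3. Coupling a planted atom to a random one

Fix $A$ with $|A|\le h$, and $b\in A$. Condition on $y_{A\setminus b}$, and let $\mathcal E$ be the span of these vectors and $s$. With $q=K-|A|+1\ge K/2$,
$$y_b=q^{-1/2}u+\sqrt{1-1/q}\;w,\qquad u=q^{-1/2}\Big(\sqrt Ks-\sum_{c\in A\setminus b}y_c\Big).$$
Here $u\in\mathcal E$ is a unit vector. By invariance, $w$ is uniform on the unit sphere of $\mathcal E^\perp\subseteq\mathcal V$.

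Let $e$ be the projection onto $\mathcal E$ of a fresh uniform unit vector, and put $g^{A,b}=e+\sqrt{1-\|e\|^2}\,w$. Then $g^{A,b}$ is uniform on the sphere of $\mathcal V$. It is independent of the collection formed by $g$, all the positions, and $y_{A\setminus b}$.

We have $\|y_b-w\|\le2/\sqrt K$ and $\|g^{A,b}-w\|\le\sqrt2\|e\|$. The norm $\|e\|$ is a $1$-Lipschitz function on the sphere with mean at most $\sqrt{K/(N-1)}$. Concentration therefore gives
$$\Pr\big[\|y_b-g^{A,b}\|>4/\sqrt K\big]\le2e^{-\Omega(N/K)}\le m^{-K}.\tag{12}$$

For $B\subseteq A\setminus b$, let $\tilde\psi_{t,b}^B$ be $\psi_t^B$ with $g_{j_b}$ replaced by $g^{A,b}$, and put $\varphi_{t,b}^B=\tilde\psi_{t,b}^B-\psi_t^B$. For $\psi_t^B$, this replacement is an independent resampling of one coordinate. The expectations below therefore do not depend on $A$, and they satisfy
$$\sum_{b\notin B}\mathbb E\|\Pi_{j_b}\tilde\psi_{t,b}^B\|^2\le\frac1M\mathbb E\|\psi_t^B\|^2,\tag{13}$$
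$$\sum_{c\notin B\cup\{b\}}\mathbb E\|\Pi_{j_c}\varphi_{t,b}^B\|^2\le\frac1M\mathbb E\|\varphi_{t,b}^B\|^2,\tag{14}$$
$$\sum_{b\notin B}\mathbb E\|\varphi_{t,b}^B\|^2\le\frac{2T}M\mathbb E\|\psi_t^B\|^2.\tag{15}$$
Inequality (13) holds because, given $j_b$, the vector $\tilde\psi_{t,b}^B$ has the law of $\psi_t^B$. Inequality (14) holds because $j_c$ is independent of $\varphi_{t,b}^B$.

For (15), fix $(j_c,y_c)_{c\in B}$. Then $\psi_t^B$ is a sum of terms that each depend on at most $T$ of the independent vectors $g_j$. Its Efron–Stein decomposition [20, Chapter 8] thus has degree at most $T$. The mean squared changes caused by resampling each $g_j$ sum to at most $2T\,\mathbb E\|\psi_t^B\|^2$. Averaging over $j_b$ gives (15).

### 4. A recursion for the levels

For $1\le|A|=k\le h$, define
$$\xi_t^A=\psi_t^A-\sum_{b\in A}\varphi_{t,b}^{A\setminus b},\qquad Z_b'=\Pi_{j_b}\otimes\big(W(y_b)-W(g^{A,b})\big).$$
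In (11), the vector $\psi_t^{A\setminus b}$ evolves with the oracle $O_A-Z_b$, and $\tilde\psi_{t,b}^{A\setminus b}$ evolves with $O_A-Z_b'$. Subtracting the recursions cancels the terms $Z_b\psi_t^{A\setminus b}$ and leaves
$$V_{t+1}^\dagger\xi_{t+1}^A=O_A\xi_t^A+\sum_{b\in A}Z_b'\tilde\psi_{t,b}^{A\setminus b}-\sum_{c\in A}Z_c\sum_{b\in A\setminus c}\varphi_{t,b}^{A\setminus\{b,c\}},\qquad\xi_0^A=0.\tag{16}$$

Measure families indexed by $|A|=k$ in the norm $(\sum_A\mathbb E\|\cdot\|^2)^{1/2}$. Put $\beta^2=2KT/M$. Since $KM\ge m/2$ and $m\ge K^8$, we have $\beta^2\le4c_1K^3/\sqrt m\le1/K$. We bound three families.

- By Cauchy–Schwarz and (15), the family $\sum_b\varphi_{t,b}^{A\setminus b}$ has norm at most $\beta a_{k-1}(t)$.
- The terms of the first sum in (16) are orthogonal, since their query indices differ. By (3), (12) and (13), that sum has norm at most $12a_{k-1}(t)/\sqrt{KM}+\zeta$, where $\zeta^2=4K8^Km^{-K}$.
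- The double sum is orthogonal over $c$. By Cauchy–Schwarz over $b$, and then (14) and (15), it has norm at most $2\beta a_{k-2}(t)/\sqrt M$.

Since $O_A$ and $V_t$ are unitary, we conclude that
$$a_k(t)\le\frac{a_{k-1}(t)}{\sqrt K}+\sum_{t'<t}\Big(\frac{17a_{k-1}(t')+3a_{k-2}(t')}{\sqrt m}+\zeta\Big).$$
Let $\alpha(t)=\max_{0\le k\le h}2^{8k}a_k(t)$, which is at least $1$. For large $K$, we have $2^8/\sqrt K\le1/2$ and $2^{8h}\zeta\le1/\sqrt m$. Hence, for an absolute constant $C_1$,
$$\alpha(t)\le1+\frac{C_1}{\sqrt m}\sum_{t'<t}\alpha(t').$$
It follows that $\alpha(t)\le e^{C_1c_1K}\le2^K$ when $c_1$ is small. In particular,
$$a_h(t)\le2^{K-8h}\le2^{8-K}\qquad(t\le T).\tag{17}$$

### 5. The success probability

Write $\|\cdot\|_{L^2}=(\mathbb E\|\cdot\|^2)^{1/2}$ and $\Theta_t=\sum_{|A|\le h}\psi_t^A$. Summing (11) gives
$$V_{t+1}^\dagger\Theta_{t+1}=O_{[K]}\Theta_t-\sum_{|A|=h}\sum_{b\notin A}Z_b\psi_t^A.$$
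For $b\notin A$, the position $j_b$ is independent of $\psi_t^A$. Each inner sum therefore has $L^2$ norm at most $2\|\psi_t^A\|_{L^2}/\sqrt M$. By Cauchy–Schwarz over $A$ and (17),
$$\|\Psi_T^{[K]}-\Theta_T\|_{L^2}\le\frac{2T}{\sqrt M}\,2^{K/2}\,2^{8-K}=O(K^{3/2}2^{-K/2}).$$

Let $\Pi$ project onto the outputs that consist of at least $3K/4$ planted positions. If $|A|\le h$, such an output names at least $K/2$ positions $j_b$ with $b\notin A$. These positions are uniform and independent of $\psi_T^A$, so $\|\Pi\psi_T^A\|_{L^2}\le2^hM^{-K/4}$. Summing over $A$,
$$\|\Pi\Psi_T^{[K]}\|_{L^2}\le2^{K+h}M^{-K/4}+O(K^{3/2}2^{-K/2})=o(1).$$
A correct algorithm succeeds on this distribution with probability at least $2/3-o(1)$. This contradiction proves $T>c_1K\sqrt m$. ∎
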